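\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\newcommand{\lm}{\underline{\lambda}}
\newcommand{\lp}{\bar{\lambda}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\par\medskip\noindent\underline{Proof:} }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}

\title{Counting roots in one disc shows that\\ a single state memory is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sarlette proved that one memory slot gives the best worst-case acceleration of a symmetric linear iteration whose nonzero eigenvalues are only known to lie in an interval. Later proofs use conformal mapping and Nevanlinna--Pick interpolation. We give a proof of a few lines: after one substitution in the characteristic polynomial, a faster scheme would yield a nonzero polynomial with more roots than its degree. The same substitution gives the rate of the optimal tuning and shows that this tuning is unique.
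\end{abstract}


\section{Main result \& related work}

\subsection{Motivating question: memory in consensus}

Agents on a connected undirected network with Laplacian $L$ can compute the average of their initial values by iterating
$$x(t+1)=x(t)-\alpha L\,x(t)$$
with a suitable gain $\alpha$. They get there faster if each agent also uses its own previous value \cite{MGS}. Sarlette \cite{Sar} showed that older values bring no further gain, when the designer knows only an interval containing the nonzero eigenvalues of $L$. The proof takes several pages of analysis in the complex plane, and \cite{Sar} calls for a simpler explanation:

\smallskip\noindent
\textbf{\emph{Why is every memory slot after the first one useless?}}

\smallskip\noindent
We answer by counting the roots of a polynomial.

\subsection{Formal result}

The setting is that of \cite{Sar}. Let $A$ be a self-adjoint positive semidefinite map on $\mathbb{R}^N$ and let $b$ be in its range; consensus is the case $A=L$, $b=0$. Fix $M\geq2$. The iteration with $M-1$ memory slots for solving $Ax=b$ is
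\begin{equation}\label{eq:dyn}
x(t+1)=x(t)+\alpha\,(b-Ax(t))+\sum_{m=1}^{M-1}\beta_m\,(x(t-m)-x(t))\,,
\end{equation}
with real gains $\alpha,\beta_1,\dots,\beta_{M-1}$. Along an eigenvector of $A$ with eigenvalue $\lambda$, this is a scalar recurrence with characteristic polynomial
\begin{equation}\label{eq:P}
P(z;\lambda)=z^M-(1-\alpha\lambda)z^{M-1}+\sum_{m=1}^{M-1}\beta_m\,(z^{M-1}-z^{M-1-m})\,.
\end{equation}
For all gains we have
\begin{equation}\label{eq:facts}
P(z;\lambda)=P(z;0)+\alpha\lambda z^{M-1}\qquad\text{and}\qquad P(1;0)=0\,.
\end{equation}

\stmt{Assumption 1:} \emph{The nonzero eigenvalues of $A$ lie in a known interval $[\lm,\lp]$, where $0<\lm<\lp$.}

\stmt{Definition 2:} \emph{For given gains, the \emph{convergence speed guarantee} is}
$$\nu:=\max\{\,|z| \,:\, z\in\mathbb{C},\ P(z;\lambda)=0\text{ for some }\lambda\in[\lm,\lp]\,\}\,.$$

\stmt{Theorem 3} \cite{Sar}: \emph{Under Assumption 1, let $\mu=\frac{\lp-\lm}{\lp+\lm}$. For every $M\geq2$, the minimum of $\nu$ over all $\alpha,\beta_1,\dots,\beta_{M-1}\in\mathbb{R}$ equals
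$$\nu_*:=\frac1\mu-\sqrt{\frac1{\mu^2}-1}\ \in(0,1)\,.$$
It is attained with a single memory slot, by the tuning}
\begin{equation}\label{eq:tuning}
\alpha=\alpha_*:=\frac{2(1+\nu_*^2)}{\lp+\lm}\,,\qquad \beta_1=-\nu_*^2\,,\qquad \beta_m=0\ \text{ for } m>1\,.
\end{equation}

\stmt{Remark 4:} \emph{The memoryless iteration is covered by setting all $\beta_m=0$. The excluded case $\lm=\lp$ is trivial, since $\alpha=1/\lm$ then gives $\nu=0$ without memory.}

\subsection{Related proof approaches}

The tuning \eqref{eq:tuning} is the classical second-order Richardson or heavy-ball method \cite{GV,Pol}, used for diffusion on networks in \cite{MGS}. The difficult half of Theorem 3 is the inequality $\nu\geq\nu_*$. We know of three earlier routes to it.

\paragraph{Level curves} The proof in \cite{Sar} splits a rescaled version of $P$ into the polynomial of the optimal tuning and a remainder. It applies the argument principle on regions bounded by circular arcs and by the curves where these two parts have equal modulus. The regions depend on the gains, which leads to case distinctions on their topology and on a leading coefficient. We keep from \cite{Sar} the comparison with the optimal tuning and the use of a root count. Our contour is one fixed circle, and there are no cases.

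\paragraph{Robust control} The shortest earlier proofs that we know use the solution of the optimal gain margin problem by Tannenbaum and Khargonekar \cite{Tan,KT}. See \cite{YCZ,DYC} for consensus and \cite{UPS,WCJG} for optimization. One shows that a closed-loop transfer function takes its values in a slit plane, maps the slit plane conformally onto a disc using a branch of a square root, and applies the two-point Nevanlinna--Pick criterion, which amounts to the Schwarz lemma. Up to M\"obius transformations, that conformal map is the \emph{inverse} of the rational function $\Lambda$ in \eqref{eq:Lambda} below. Our simplification is to substitute $\Lambda$ itself into $P$. The result is again a polynomial, so the slit plane, the analytic branch and the interpolation theorem are no longer needed.

\paragraph{Polynomial approximation} After $t$ steps from rest, the error in a mode has been multiplied by a polynomial in $\lambda$ of degree at most $t$ that equals $1$ at $\lambda=0$. The extremal property of Chebyshev polynomials bounds its maximum on $[\lm,\lp]$ from below \cite{GV,ENV,AS}. This route also covers time-varying gains. To reach Theorem 3 one must in addition bound the iterates in terms of the roots, uniformly in $\lambda$ and allowing for multiple roots, and then let $t\to\infty$. Our proof of Theorem 3 involves no extremal problem, estimate or limit of this kind.

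\medskip
Both of our ingredients are classical. The function $\Lambda$ is a rescaled Joukowski map, familiar from Chebyshev approximation and from semi-iterative methods \cite{ENV}. The invariance of a root count under deformation underlies Rouch\'e's theorem and the zero exclusion principle \cite{Bar}; a related reduction from two variables to one appears in multidimensional stability tests \cite{DMS}. What we contribute is their combination in Proposition 7, which we have not found in the literature.

Sections \ref{sec:first} and \ref{ssec:lower} contain the whole proof of Theorem 3. They use no result from the works cited above.


\section{Proof, first part: reformulation}\label{sec:first}

\subsection{The eigenvalue as a function of $z$}

For $z\neq0$ define
\begin{equation}\label{eq:Lambda}
\Lambda(z):=\frac{(1-z)(1-\nu_*^2/z)}{\alpha_*}\,.
\end{equation}
Then $\Lambda(1)=0$, and $z\Lambda(z)$ is a polynomial of degree $2$. The definition of $\nu_*$ gives $2\nu_*=\mu(1+\nu_*^2)$, so
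\begin{equation}\label{eq:circle}
\Lambda(\nu_*e^{i\theta})=\frac{1+\nu_*^2-2\nu_*\cos\theta}{\alpha_*}=\frac{\lp+\lm}{2}-\frac{\lp-\lm}{2}\cos\theta\,.
\end{equation}
Thus \emph{$\Lambda$ maps the circle $|z|=\nu_*$ onto $[\lm,\lp]$.}

\subsection{The rate with one memory slot}

\stmt{Proposition 5:} \emph{The tuning \eqref{eq:tuning} gives $\nu=\nu_*$.}

\pf Write $\lambda\in[\lm,\lp]$ as $\Lambda(\nu_*e^{i\theta})$. By \eqref{eq:P} and \eqref{eq:circle},
$$P(z;\lambda)=z^{M-2}\left(z^2-(1+\nu_*^2-\alpha_*\lambda)z+\nu_*^2\right)=z^{M-2}(z-\nu_*e^{i\theta})(z-\nu_*e^{-i\theta})\,,$$
whose largest root modulus is $\nu_*$.\epf


\section{Proof, second part: counting roots}

\subsection{No tuning is faster}\label{ssec:lower}

We recall the textbook fact that a root cannot leave a disc without crossing its boundary.

\stmt{Property 6:} \emph{Let $F_s$, $s\in[0,1]$, be polynomials of bounded degree whose coefficients are continuous in $s$. If no $F_s$ has a root on the circle $|z|=\rho$, where $\rho>0$, then they all have the same number of roots in $|z|<\rho$, counted with multiplicity.}

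\pf We have $F_s'/F_s=\sum_j 1/(z-z_j)$, summed over the roots $z_j$ of $F_s$. The number in question is therefore $\frac1{2\pi i}\oint_{|z|=\rho}F_s'/F_s\,dz$. This is a continuous integer-valued function of $s$, hence a constant.\epf

\noindent Note that the degree of $F_s$ is allowed to vary with $s$.

\stmt{Proposition 7:} \emph{Every tuning gives $\nu\geq\nu_*$.}

\pf Suppose that $\nu<\nu_*$. For $s\in[0,1]$ let
$$F_s(z):=P\big(z;\ (1-s)\lm+s\Lambda(z)\big)\,.$$
By \eqref{eq:facts} this is a polynomial of degree at most $M$, because $z^{M-1}\Lambda(z)$ is one. It has no root on the circle $|z|=\nu_*$, because there $(1-s)\lm+s\Lambda(z)\in[\lm,\lp]$ and $|z|>\nu$.

Now $F_0=P(\,\cdot\,;\lm)$ has $M$ roots inside this circle, so by Property 6 the same holds for $F_1$. But $F_1(1)=P(1;0)=0$, and $1$ lies outside the circle. So $F_1$ is a nonzero polynomial of degree at most $M$ with $M+1$ roots, a contradiction.\epf

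Propositions 5 and 7 prove Theorem 3.

\subsection{A by-product: uniqueness and general linear dynamics}

This subsection is not needed for Theorem 3. It shows that the same count, on a slightly larger circle, settles the case of equality for a wider class of schemes.

\stmt{Proposition 8:} \emph{Let $P(z;\lambda)$ be any complex polynomial in two variables, of total degree $M$, such that $z^M$ has coefficient $1$ and $P(1;0)=0$. Define $\nu$ as in Definition 2.}\newline
\textbf{(a)} \emph{We have $\nu\geq\nu_*$, and equality implies $P(z;\Lambda(z))=0$ for all $z\neq0$.}\newline
\textbf{(b)} \emph{For the dynamics \eqref{eq:dyn}, the only tuning with $\nu=\nu_*$ is \eqref{eq:tuning}.}

\pf \textbf{(a)} Suppose that $\nu\leq\nu_*$ and take $\rho\in(\nu_*,1)$. For $s\in[0,1]$,
$$z^M\,P\big(z;\ (1-s)\lm+s\Lambda(\nu_*z/\rho)\big)$$
is a polynomial of degree at most $2M$ with no root on $|z|=\rho$. For $s=0$ it has $2M$ roots in $|z|<\rho$. By Property 6, the polynomial $G_\rho$ obtained for $s=1$ is a constant multiple of $\prod_{j=1}^{2M}(z-z_j)$ with all $|z_j|<\rho$. Hence
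$$|G_\rho(z)|\leq|G_\rho(1)|\left(\frac{|z|+\rho}{1-\rho}\right)^{2M}.$$
Fix $z\neq0$ and let $\rho\downarrow\nu_*$. Then $G_\rho(z)\to z^MP(z;\Lambda(z))$ and $G_\rho(1)\to P(1;0)=0$, so $P(z;\Lambda(z))=0$. Taking $z=\nu_*$ gives $P(\nu_*;\lm)=0$, so $\nu=\nu_*$.

\textbf{(b)} By (a) and \eqref{eq:facts},
$$P(z;0)=-\alpha z^{M-1}\Lambda(z)=\frac{\alpha}{\alpha_*}\,z^{M-2}(z-1)(z-\nu_*^2)\,.$$
Compare this with \eqref{eq:P}. The coefficient of $z^M$ gives $\alpha=\alpha_*$. Those of $z^{M-2},\dots,z^0$ then give $\beta_1=-\nu_*^2$ and $\beta_m=0$ for $m>1$.\epf

Part (a) applies to $(z-1)R(z)+\alpha\lambda Q(z)$ with $R$ monic and $\deg Q\leq\deg R$, that is, to agents that also store past messages. This case was left open in \cite{Sar}, and the inequality for it was obtained by the gain margin method in \cite{DYC,UPS}. Part (a) also applies to $\det(zI-B-\lambda C)$ for any $M\times M$ matrices $B,C$ such that $1$ is an eigenvalue of $B$. This describes identical linear agents that exchange several values per step.


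\section{Example}

Take $[\lm,\lp]=[1,9]$, so that $\nu_*=\frac12$, $\alpha_*=\frac14$ and $\Lambda(z)=5-4z-1/z$. Consider $M=4$ with the gains $\alpha=\frac{207}{800}$, $\beta_1=-\frac3{10}$, $\beta_2=0$, $\beta_3=\frac1{160}$, a variant of \cite[Example 1]{YCZ} that can be checked by hand. Then
$$P(z;\lambda)=z^4+\tfrac{207}{800}(\lambda-5)z^3+\tfrac3{10}z^2-\tfrac1{160}\,.$$
For $\lambda=1$ the roots are approximately $-0.119$, $0.238$ and $0.458\pm0.099i$, and for $\lambda=9$ they are the negatives of these. Their largest modulus is about $0.469$, so this tuning beats $\nu_*$ at both ends of the interval.

The proof of Proposition 7 locates an eigenvalue at which the advantage is lost. The polynomial $F_0=P(\,\cdot\,;1)$ has four roots in $|z|<\frac12$, whereas
$$F_1(z)=\tfrac1{800}(1-z^2)(28z^2-5)$$
has only two. Roots must therefore cross the circle in between. They do so at $z=\frac12e^{\pm i\pi/6}$, for $s\approx0.594$. There the substituted eigenvalue is
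$$\lambda=(1-s)+s\Lambda(z)=5-\tfrac{440}{207}\sqrt3\approx1.318\,.$$
For this admissible $\lambda$, the polynomial $P(\,\cdot\,;\lambda)$ has two roots of modulus exactly $\frac12$.


\section{Conclusion}

The function $\Lambda(z)$ acts as an admissible eigenvalue on the circle $|z|=\nu_*$ and as the eigenvalue $0$ at $z=1$. A rate better than $\nu_*$ would place $M$ roots of $P(z;\Lambda(z))$ inside that circle, while keeping the solutions of $Ax=b$ stationary places another root at $z=1$. Each new memory slot raises the available degree by one, but it also adds one root that must lie inside the circle. So no number of slots makes room for the root at $z=1$. The optimal tuning is the one for which $P(z;\Lambda(z))$ vanishes identically, and it needs just one slot because $z\Lambda(z)$ is quadratic.


\end{document}
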